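\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{df}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rt}{\mathcal{R}_\tau}
\newcommand{\lpr}[1]{\underleftarrow{#1}}
\newcommand{\rpr}[1]{\underrightarrow{#1}}
\newcommand{\eps}{\varepsilon}

\title{Period Reconstruction from the Curve of Sample Trains\\
by Averaging Arc Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consecutive equidistant samples of a continuous periodic signal form a train,
and the trains of a fixed length fill a closed curve. Suppose that the trains
of length $d$ trace a simple closed curve, passing each point once per period,
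and that the sampling period is known and is less than half the period of the
signal. Rupniewski deduced from Poincar\'e's theory of rotation numbers that
the curve of trains of length $d+1$ then determines the period. We prove this
by interchanging two integrals. The argument needs no lift, iteration or limit,
and it gives a max--min formula for the period. The same count yields
Rupniewski's rotation number formula without any theorem on rotation numbers.
If, in addition, the ratio of the two periods is irrational, then his
reconstruction of the signal up to a time shift follows.
\end{abstract}

\section{Introduction}
When a periodic signal is recorded in short bursts with unknown starting times,
the only timing information left is the spacing $\tau>0$ of the samples within
a burst. A burst of $d$ samples of a signal $s$, called a train, is the point
\begin{equation}\label{e:train}
  \sv_{d,\tau}(t)=[s(t),\,s(t+\tau),\,\dots,\,s(t+(d-1)\tau)]
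\end{equation}
of $\R^d$. These are the delay coordinates of Packard et al.~\cite{Packard} and
Takens~\cite{Takens}. All the trains together form the set
\begin{equation}
  \Sc_{d,\tau}=\{\sv_{d,\tau}(t)\colon t\in\R\}.
\end{equation}
This set does not record how fast it is traversed. Nevertheless,
Rupniewski~\cite{Rup} showed that $\Sc_{d+1,\tau}$ and $\tau$ determine the
period $T$ of $s$, provided that $\tau<T/2$ and that $\sv_{d,\tau}$ is a
covering map, i.e., it is continuous and one-to-one modulo $T$. He expressed
$T$ through the rotation number of a homeomorphism of $\Sc_{d,\tau}$. The weight
of his proof rests on Poincar\'e's theorem~\cite{Poincare,deMelo} that this
number, a limit along the iterates of a lift, does not depend on the
parametrization of the oriented curve.

We replace that theorem by an average over a single sampling step. Put any
scale of total length one on $\Sc_{d,\tau}$. Between times $t$ and $t+\tau$ the
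train sweeps an arc, and each point of the curve lies on this arc for the
fraction $\tau/T$ of the starting times. Hence the mean length of the arc is
$\tau/T$ in every scale. In the scale given by time itself, all the arcs have
exactly this length. So $\tau/T$ is the largest length that a scale can give to
the shortest arc. We shall see that this description refers to
$\Sc_{d+1,\tau}$ alone.

In~\cite{RupICASSP,RupSPL}, Rupniewski obtained the scale given by time from
the probability distribution of the trains, which is not available here. Our
ingredients have classical counterparts. Measuring a path by integrating the
number of its visits to each point goes back to Banach~\cite{Banach}. The mean
length above corresponds to the known expression of a rotation number as the
mean displacement under an invariant measure, see Herman~\cite{Herman}.
Counting laps, which we use to evaluate the rotation number, is also an old
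idea. Guckenheimer and Holmes~\cite{GH} describe that number by the limiting
frequency of the visits of an orbit to an arc, and Li and Lloyd~\cite{LL}
extend such descriptions to random maps. None of these results is used below.
Our contribution is the observation that one step suffices to determine the
period, so that no orbit has to be followed, together with the resulting
formula~\eqref{e:maxmin}. We are not aware of an earlier statement of this
formula.

Section~\ref{s:cov} fixes the terminology, and Section~\ref{s:len} contains the
only lemma. The period is recovered in Section~\ref{s:per} and the signal in
Section~\ref{s:sig}. Section~\ref{s:con} sums up what the proof requires.

\section{Covering maps and scales}\label{s:cov}
We write $\|y\|$ for the distance from $y$ to the nearest integer. Thus
$\|x-y\|$ is the length of the shorter arc between points $x$ and $y$ of the
circle $\R/\Z$.

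\begin{df}
A continuous map $\sv\colon\R\to\R^d$ is a $T$-periodic covering map if
$\sv(t)=\sv(u)$ holds exactly when $t-u\in T\Z$. A scale on the curve
$\Sc=\sv(\R)$ is any $1$-periodic covering map $\cv$ with image $\Sc$.
\end{df}

The definition in~\cite{Rup} asks that a $T$-periodic map be a homeomorphism on
each interval shorter than $T$. This is equivalent, because any two times have
representatives modulo $T$ in such an interval, and a continuous injection of a
compact set is a homeomorphism onto its image.

By the latter fact, $\sv$ and a scale $\cv$ identify $\Sc$ with the circles
$\R/T\Z$ and $\R/\Z$, respectively. So the position of $\sv(t)$ on the scale,
\begin{equation}
  h(t)=\cv^{-1}(\sv(t))\in\R/\Z,
\end{equation}
defines a homeomorphism between these circles. Removing the points $0$ and
$h(0)$ leaves a continuous bijection between open intervals, which is monotone
by the intermediate value theorem. In other words, $h(t)$ goes around $\R/\Z$
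in one fixed direction. We denote this direction by $\eps\in\{1,-1\}$.

\section{Mean arc length}\label{s:len}
Let $\sv$ be a $T$-periodic covering map and let $\cv$ be a scale on its image.
For $a>0$, let $N_a(t,x)$ be the number of times $u\in[t,t+a)$ at which
$\sv(u)=\cv(x)$. The distance travelled along the scale during $[t,t+a)$ is
defined as
\begin{equation}
  L_a(t)=\int_0^1 N_a(t,x)\,dx.
\end{equation}
Visits add up, so $L_{a+b}(t)=L_a(t)+L_b(t+a)$. If $a<T$, then no point is
visited twice, and $L_a(t)\in(0,1)$ is the length of the arc $h([t,t+a])$.
This arc leads from $h(t)$ to $h(t+a)$ in the direction $\eps$.

\begin{lemma}\label{l:mean}
For every scale and every $a>0$, the mean of $L_a$ over $[0,T]$ equals $a/T$,
and each value of $L_a$ lies within $1$ of this mean.
\end{lemma}
\begin{proof}
Fix $x$. The times of the visits to $\cv(x)$ form a progression $u+T\Z$. Hence
$N_a(t,x)$ lies within $1$ of $a/T$, and
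\[
  \int_0^T\! N_a(t,x)\,dt
  =\sum_{k\in\Z}\int_0^T\!\mathbf{1}_{(u-a,\,u]}(t-kT)\,dt=a.
\]
Integrate both statements over $x\in[0,1]$, and interchange the two integrals
in the second one.
\end{proof}

\begin{example}
Let $s(t)=\sin 2\pi t$ and $\sv=\sv_{2,1/4}$, so that $T=1$ and $\Sc$ is the
unit circle. For $0\le b<1$, take the scale in which
$h(t)=t+\frac{b}{2\pi}\sin 2\pi t$. Then
\[
  L_{1/4}(t)=\frac14+\frac{b}{2\pi}\,(\cos 2\pi t-\sin 2\pi t).
\]
The mean is $\frac14$ for every $b$. The minimum is
$\frac14-\frac{b}{\sqrt2\,\pi}$, and it is largest for the undistorted scale.
\end{example}

\section{Period reconstruction}\label{s:per}
Let $s$ be a $T$-periodic signal for which $\sv=\sv_{d,\tau}$ is a $T$-periodic
covering map. For $\pv\in\R^{d+1}$, let $\lpr{\pv}$ and $\rpr{\pv}$ consist of
the first $d$ and the last $d$ coordinates of $\pv$. By~\eqref{e:train}, the
train $\pv=\sv_{d+1,\tau}(t)$ satisfies
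\begin{equation}\label{e:ends}
  \lpr{\pv}=\sv(t),\qquad \rpr{\pv}=\sv(t+\tau).
\end{equation}
Thus the set $\Sc_{d+1,\tau}$ alone determines the curve $\Sc_{d,\tau}$, the
scales $\cv$ on this curve, and their gaps
\begin{equation}
  g(\cv)=\min_{\pv\in\Sc_{d+1,\tau}}
  \bigl\|\cv^{-1}(\rpr{\pv})-\cv^{-1}(\lpr{\pv})\bigr\|.
\end{equation}
It also determines the map $\Rt\colon\lpr{\pv}\mapsto\rpr{\pv}$.
By~\eqref{e:ends}, this map is the rotation $t\mapsto t+\tau$ of $\R/T\Z$
carried over to $\Sc_{d,\tau}$, so it is a well-defined orientation-preserving
homeomorphism. The next definition is needed only to state the formula
of~\cite{Rup}.

\begin{df}
A lift of $\Rt$ across a scale $\cv$ is a continuous function
$F\colon\R\to\R$ with $\cv\circ F=\Rt\circ\cv$. The rotation number
$\rho\in[0,1)$ of $\Rt$, computed from $\cv$, $F$ and a point $x\in\R$, is
\begin{equation}\label{e:rho}
  \rho=\Bigl(\lim_{n\to\infty}\frac{F^n(x)-x}{n}\Bigr)\bmod 1.
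\end{equation}
\end{df}

In~\cite{Rup} the covering map $\cv$ may have any period $P$, and the
denominator is $nP$. Passing to $\cv(P\,\cdot)$, $F(P\,\cdot)/P$ and $x/P$
reduces that case to ours. We assume neither that the limit exists nor that it
is independent of the choices made.

The following statement is Theorem~1 of~\cite{Rup}, with
formula~\eqref{e:maxmin} added.

\begin{theorem}\label{t:T}
Suppose that $s$ is a $T$-periodic signal, $\sv_{d,\tau}$ is a $T$-periodic
covering map, and $0<\tau<T/2$. Then $\Sc_{d+1,\tau}$ and $\tau$ determine $T$.
Namely,
\begin{equation}\label{e:maxmin}
  \frac{\tau}{T}=\max_{\cv}\,g(\cv),
\end{equation}
where $\cv$ ranges over the scales on $\Sc_{d,\tau}$. Moreover, for every
choice of $\cv$, $F$ and $x$, the limit in~\eqref{e:rho} exists and
\begin{equation}\label{e:T}
  T=\frac{\tau}{\min(\rho,\,1-\rho)}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of \eqref{e:maxmin}]
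In any scale $\cv$, the two points~\eqref{e:ends} are joined by an arc of
length $L_\tau(t)$, so $g(\cv)\le L_\tau(t)$ for all $t$. Averaging over $t$
gives $g(\cv)\le\tau/T$ by Lemma~\ref{l:mean}. In the scale $\cv(x)=\sv(Tx)$,
the two points are always at distance $\|\tau/T\|=\tau/T$, so equality is
attained.
\end{proof}

At this point the period has been recovered from the curve. It remains to
evaluate the limit~\eqref{e:rho}.

\begin{proof}[Proof of \eqref{e:T}]
Given $x$, choose $t$ with $\cv(x)=\sv(t)$. Then $\cv(F(x))=\sv(t+\tau)$, so
an arc of length $L_\tau(t)$ leads from $x$ to $F(x)$ modulo $1$ in the
direction $\eps$. That is,
\[
  \eps\,(F(x)-x)=m+L_\tau(t)
\]
for an integer $m$. The left side is continuous in $x$ and is never an integer,
since $0<L_\tau<1$. Hence its integer part $m$ is constant. Add these
identities for the points $F^k(x)$, $0\le k<n$, which correspond to the times
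$t+k\tau$:
\[
  \eps\,(F^n(x)-x)=nm+L_{n\tau}(t).
\]
By Lemma~\ref{l:mean}, the last term lies within $1$ of $n\tau/T$. So the limit
in~\eqref{e:rho} exists and equals $\eps(m+\tau/T)$. Therefore $\rho$ is
$\tau/T$ or $1-\tau/T$, and $\tau<T/2$ gives~\eqref{e:T}.
\end{proof}

Formula~\eqref{e:T} can be applied with any scale $\cv$. Indeed, $\Rt$ has no
fixed point, so $\cv^{-1}(\Rt(\cv(x)))-x$ has a representative in $(0,1)$ that
is continuous in $x$. Adding $x$ to it gives a lift.

The extension to longer sampling periods noted in~\cite{Rup} is covered as
well. Up to its last clause, the proof of~\eqref{e:T} uses
only~\eqref{e:ends} and $0<\tau<T$. Since~\eqref{e:ends} remains true when the
shift $\tau$ is reduced modulo $T$, we get
\begin{equation}
  \min(\rho,\,1-\rho)=\|\tau/T\|
\end{equation}
whenever $\sv_{d,\tau}$ is a $T$-periodic covering map and $\tau\notin T\Z$.
The function $\|\cdot\|$ is one-to-one on each interval
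$(\frac k2,\frac{k+1}2)$, $k=0,1,\dots$ So $T$ is determined as soon as
$\tau/T$ is known to lie in a given one of these intervals.

\section{Signal reconstruction}\label{s:sig}
For completeness we deduce Theorem~2 of~\cite{Rup}. The density argument is
the one used there. By~\eqref{e:T}, the ratio $\tau/T$ is irrational exactly
when $\rho$ is.

\begin{theorem}\label{t:s}
Let signals $s$ and $s'$, of periods $T$ and $T'$, satisfy the assumptions of
Theorem~\ref{t:T} with the same $d$ and $\tau$, and let them have the same
curve $\Sc_{d+1,\tau}$. If $\tau/T$ is irrational, then there is $t_0$ such
that $s'(t)=s(t_0+t)$ for all $t$.
\end{theorem}
\begin{proof}
The two signals share the curve $\Sc_{d,\tau}$ and the map $\Rt$, and $T'=T$ by
Theorem~\ref{t:T}. Choose $t_0$ with $\sv'_{d,\tau}(0)=\sv_{d,\tau}(t_0)$.
Applying $\Rt^k$ and reading the first coordinate gives
$s'(k\tau)=s(t_0+k\tau)$ for all $k\in\Z$. By periodicity, the continuous
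functions $s'$ and $s(t_0+\cdot)$ agree on $\tau\Z+T\Z$. This subgroup of $\R$
is not cyclic and hence is dense, so they agree everywhere.
\end{proof}

The conclusion can fail when $\tau/T$ is rational, see
\cite[Example~2]{Rup}.

\section{Conclusion}\label{s:con}
If $\sv_{d,\tau}$ is a $T$-periodic covering map and $\tau<T/2$, then one
sampling step sweeps on average the fraction $\tau/T$ of $\Sc_{d,\tau}$,
whatever scale is used. This fact, obtained by interchanging two integrals,
shows that $\Sc_{d+1,\tau}$ and $\tau$ determine $T$
(Theorem~\ref{t:T}). Lifts, iterates and a limit enter only in the rotation
number formula, whose statement contains them. That formula comes from the same
count of visits, with no use of the path lifting theorem or of Poincar\'e's
existence and invariance theorems. When $\tau/T$ is also irrational, the signal
is determined up to a time shift (Theorem~\ref{t:s}).

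\end{document}
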